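\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\pf}{\noindent{\bf Proof.}\ \ }
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}
\title{\bf Identification and estimation of the SIR model with unknown periodic transmission from a single infection record}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We determine when one record of prevalence or incidence identifies an SIR model with periodic transmission. The period and shape of the transmission function, the birth, mortality and recovery coefficients, and the initial state are all unknown. The record determines all of them if and only if the trajectory is not itself periodic, and a universally bounded number of periods suffices. For analytic and for generic transmission, any window longer than the candidate period suffices, and this is sharp. Under small L\'evy noise of unknown form, a finite-dimensional least-squares estimator recovers the parameters and predicts the epidemic at the parametric rate. The proofs rest on an algebraic independence theorem for SIR systems with time-dependent transmission.
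\end{abstract}

\section{Introduction}
Recurrent outbreaks of measles were linked to seasonal changes in transmission by Soper \cite{Soper} in 1929, and the recovery of these changes from case reports has been studied for decades (cf.\ e.g., \cite{LY}, \cite{FC} and \cite{FG}). The usual framework is the Susceptible-Infected-Recovered (SIR) model of Kermack and McKendrick \cite{KM} with demography:
\begin{equation}\label{sir}
\begin{cases}
X'=\Lambda-\mu X-\beta XY,\\
Y'=\beta XY-(\mu+\gamma)Y,
\end{cases}
\end{equation}
together with $Z'=\gamma Y-\mu Z$. Here $\Lambda,\mu,\gamma$ are the birth, mortality and recovery coefficients, and $\beta=\beta(t)$ is the transmission function.

Easlick and Sun \cite{ES} perturbed this model by small L\'evy noise and took $\beta$ to be a trigonometric polynomial whose period is unknown. Extending Long et al.\ \cite{LSS}, \cite{LMS}, they proved that the least-squares estimator (LSE) converges at the rate $\eps$ of the noise. In their setting all three compartments are observed, the degree of $\beta$ is fixed, and identifiability is a hypothesis. Their stated aims are prediction and, eventually, the analysis of surveillance data. Such data usually consist of one curve, which counts either the currently infected (prevalence) or the new infections (incidence). The susceptibles are not counted.

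It is not clear that one curve can be enough. Pollicott, Wang and Weiss \cite{PWW} showed that, if $\beta$ is unrestricted, almost any infection curve is fitted exactly by infinitely many SIR models. Accordingly, methods which reconstruct $\beta$ require the recovery coefficient and further information on the susceptibles, the births or $\beta(0)$ (cf.\ e.g., \cite{FG}, \cite{PWW}, \cite{Had} and \cite{Jag}). Evans et al.\ \cite{Evans} analysed identifiability from one curve for sinusoidal forcing. There is also a theory of estimating an unknown period when the signal enters the observed process directly (cf.\ e.g., \cite{Gol}, \cite{Cas} and \cite{HK}). To our knowledge, the following question has not been answered: \emph{is the mere fact that $\beta$ is periodic, with unknown period and unknown shape, enough to recover the whole model from one curve?}

We answer this question for every bounded measurable positive $\beta$ and every initial state. The answer is yes, unless the trajectory $(X,Y)$ is itself periodic, in which case it is no. The number of periods that must be observed is bounded by an absolute constant. We then turn the result into an estimator for the stochastic model. It needs a search over at most six real parameters, involves no smoothing, and converges at the same rate $\eps$ as the LSE of \cite{ES}, although only one coordinate is observed and $\beta$ is an arbitrary positive continuous periodic function.

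The idea of the proof is as follows. Suppose that two models, with periods $\vt$ and $\tilde\vt$, give the same curve. Along the grid of times $t+i\vt+j\tilde\vt$, the first transmission function depends only on $j$ and the second only on $i$. The common curve thus imposes many algebraic relations on solutions of a few SIR systems. We show that solutions of SIR systems admit no algebraic relations other than obvious ones, so the grid must be small.

Differential algebra is a classical tool for identifiability (cf.\ \cite{LG}), and repeated experiments with generic data are studied in \cite{Son} and \cite{OPPS}. Here the successive periods play the role of experiments, but they cannot be assumed generic. The closest algebraic results concern Lotka--Volterra systems with constant coefficients and are due to Duan and Nagloo \cite{DN} and Duan, Eagles and Jimenez \cite{DEJ}. We need to allow births and an arbitrary time-dependent $\beta$. Our use of valuations and Puiseux series follows the tradition of Nishioka \cite{Nish} and Freitag et al.\ \cite{FJMN}.

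Section 2 states the results on identifiability and on the LSE. Section 3 applies them to the models for population numbers and population proportions considered in \cite{ES}. All proofs are collected in Section 4, and Section 5 discusses what remains open.

\section{Identifiability and least-squares estimators from a single record}
\subsection{The underlying deterministic model}

A \emph{model} is a triple $\m=(\beta,\lambda,z_0)$, where $\beta:\mathbb R\to\mathbb R$ is bounded, measurable and periodic, $\lambda=(\Lambda,\mu,\gamma)\in[0,\infty)^2\times(0,\infty)$, and $z_0\in(0,\infty)^2$. Functions which agree almost everywhere are identified. Throughout, we write
$$
z=(X,Y),\qquad \delta=\mu+\gamma,\qquad W=X+Y,\qquad\text{so that}\quad W'=\Lambda-\mu W-\gamma Y .
$$
The solution of (\ref{sir}) with $z(0)=z_0$ is positive and exists for all $t\ge0$. We call $\m$ \emph{aperiodic} if there is no $\tau>0$ such that $z(t+\tau)=z(t)$ for all $t\ge 0$. The \emph{record} of $\m$ is either
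$$
O(t)=Y(t)\quad\text{(prevalence)}\qquad\text{or}\qquad O(t)=\int_0^t\beta XY\,ds\quad\text{(incidence)}.
$$
Unless stated otherwise, each result holds for both types of record. Periods need not be least periods, and a competing model $\tilde\m$ may have a transmission function of any sign.

\begin{thm}\label{main}
There is an absolute constant $N_0$ with the following property. Let $\m$ be a model in which $\beta>0$ has period $\vt$.

{\rm(i)} Suppose that $\m$ is aperiodic. Let $\tilde\m$ be any model, with period $\tilde\vt$, which has the same record as $\m$ on $[0,T]$. If $T\ge N_0\max\{\vt,\tilde\vt\}$, then $\tilde\m=\m$.

{\rm(ii)} Suppose that $\m$ is not aperiodic. Then a continuum of models with positive transmission have the same record as $\m$ on $[0,\infty)$.
\end{thm}

The proof gives no numerical value for $N_0$. The next theorem gives explicit windows in three cases. The first contains all trigonometric polynomials, and the last covers annual forcing of arbitrary shape.

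\begin{thm}\label{short}
Let $\m$ be aperiodic with $\beta>0$, and let $\tilde\m$ have the same record on $[0,T]$. Then $\tilde\m=\m$ in each of the following cases.

{\rm(a)} $T>\tilde\vt$ and $\beta$ is real analytic.

{\rm(b)} $T>\tilde\vt$ and $(\beta,z_0)$ belongs to a certain residual subset, depending only on $\lambda$ and $\vt$, of the space of pairs in which $\beta$ is continuous, positive and $\vt$-periodic, with the uniform topology.

{\rm(c)} $T>4\vt$, $\tilde\vt=\vt$ and the record is prevalence.

\noindent Conversely, if $T\le\tilde\vt$, then every model shares its record on $[0,T]$ with a different model of period $\tilde\vt$.
\end{thm}

\begin{rem}\label{null}\rm
The exception in Theorem \ref{main} is small. If $\Lambda=0$, then $X$ is strictly decreasing, so every model with $\beta>0$ is aperiodic. In general, let $\beta>0$ be non-constant. A period of $z$ is a period of $\beta$, so an exceptional $z_0$ is a fixed point of some iterate of the period map. In the coordinates $(X,\log Y)$, system (\ref{sir}) has divergence $-\mu-\beta Y<0$, so each iterate has Jacobian determinant less than one. Since the derivative of a smooth map is the identity almost everywhere on its set of fixed points, the exceptional $z_0$ form a Lebesgue null set.
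\end{rem}

Both theorems come from an algebraic result. Let $F$ be a differential field, that is, a field of characteristic zero with a derivation $f\mapsto f'$. An \emph{SIR system over $F$} is a pair $(\beta,\lambda)$, where $0\ne\beta\in F$ and $\Lambda,\mu,\gamma$ are constants of $F$ with $\gamma\neq0$. A \emph{solution} is a pair of nonzero elements of a differential field extension of $F$ which satisfies (\ref{sir}).

\begin{thm}\label{alg}
{\rm(i)} For every solution $z$ of an SIR system over $F$, the transcendence degree of $F(z)$ over $F$ is $0$ or $2$.

{\rm(ii)} Let $z$ and $\tilde z$ be solutions, in a common extension, of SIR systems $(\beta,\lambda)$ and $(\tilde\beta,\tilde\lambda)$ over $F$ with $\gamma+\tilde\gamma\ne0$. Suppose that neither is algebraic over $F$. Then either $X,Y,\tilde X,\tilde Y$ are algebraically independent over $F$, or, with $c=\beta/\tilde\beta$,
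\begin{equation}\label{scale}
\tilde z=cz,\qquad \tilde\gamma=\gamma,\qquad \tilde\Lambda=c\Lambda,\qquad c'=(\mu-\tilde\mu)c .
\end{equation}
\end{thm}

\subsection{The model driven by small L\'evy noise}

Let $S^\eps=(X^\eps,Y^\eps,Z^\eps,V^\eps)$, where $V^\eps$ is the cumulative number of cases and $V_0^\eps=0$. As in \cite{ES}, we consider the stochastic differential equation (SDE)
\begin{eqnarray}\label{sde}
dS^\eps_t&=&b(t,S^\eps_t)dt+\eps\bigg\{\sigma(t,S^\eps_t)dB_t+\int_{\{|u|\le1\}}H(t,S^\eps_{t-},u)\widetilde N(dt,du)\nonumber\\
&&\qquad\qquad\qquad+\int_{\{|u|>1\}}G(t,S^\eps_{t-},u)N(dt,du)\bigg\},
\end{eqnarray}
with a deterministic initial value and with drift
$$
b=(\Lambda-\mu X-\beta_0XY,\ \ \beta_0XY-\delta Y,\ \ \gamma Y-\mu Z,\ \ \beta_0XY).
$$
Here $B$ is a Brownian motion, $N$ is an independent Poisson random measure with L\'evy measure $\nu$, and $\widetilde N$ is its compensation. The objects $\sigma,H,G,\nu$ are unknown, and the noise may be singular. We observe only $Y^\eps$, or only $V^\eps$, at the times $t_k=kT/n$, $0\le k\le n$. Denote by $O^{n,\eps}$ the linear interpolation of the observations, and by $O$ the record of the noiseless solution $S^0$.

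The contrast function is built by reconstructing the model from a record. Given a continuous function $o$ and a parameter $a=(\lambda,w(0))$, define $z_a[o]=(X,Y)$ by the linear equations
\begin{equation}\label{filter}
\begin{array}{lll}
\text{prevalence:}&(X,Y)=(w-o,\ o),& w'=\Lambda-\mu w-\gamma o;\\[2pt]
\text{incidence:}&(X,Y)=(w_1-o,\ w_2+o),& w_1'=\Lambda-\mu X,\quad w_2'=-\delta Y.
\end{array}
\end{equation}
If $o$ is Lipschitz and $X,Y>0$, then $z_a[o]$ solves (\ref{sir}) with the transmission function $\beta_a[o]=(Y'+\delta Y)/(XY)$. Its record is $o$, provided that $o(0)=0$ in the incidence case. Conversely, every model with record $o$ arises in this way from exactly one $a$.

The function $\beta_a[o]$ involves the derivative of the data, but its primitive does not. Put $\ell=\log(Y/X)$. By (\ref{sir}) we have $\ell'=\beta W-\gamma-\Lambda/X$, so a primitive of $\beta_a[o]$ is
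\begin{equation}\label{prim}
\Gamma_a[o](t)=\frac{\ell(t)}{W(t)}+\int_0^tg_\lambda(X,Y)ds,\qquad
g_\lambda=\frac{\gamma+\Lambda/X}{W}+\frac{(\Lambda-\mu W-\gamma Y)\,\ell}{W^2}.
\end{equation}
Let $\theta=(a,\vt)$ range over a compact set $\Theta$ on which $\Lambda,\mu\ge0$, $\gamma>0$ and $0<\vt\le\vt_{\max}<T$. Any coordinates of $\theta$ which are known are simply omitted. A $\vt$-periodic function has the same integral over all intervals of length $\vt$. We therefore define
$$
R(\theta,o)=\Pi\big(\Gamma_a[o](\cdot+\vt)-\Gamma_a[o]\big),\qquad \Psi_{n,\eps}(\theta)=\|R(\theta,O^{n,\eps})\|^2,
$$
where $\|\cdot\|$ is the norm of $L^2[0,T-\vt_{\max}]$ and $\Pi$ subtracts the mean over this interval.

Fix $c_0>0$, and let $\Theta_{n,\eps}$ be the set of $\theta\in\Theta$ for which both coordinates of $z_a[O^{n,\eps}]$ are at least $c_0$ on $[0,T]$. Define
\begin{eqnarray*}
\vt^*&=&\min\{\vt:\ \theta\in\Theta_{n,\eps},\ \Psi_{n,\eps}(\theta)\le\eps+n^{-1}\},\\
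\hat\theta_{n,\eps}=(\hat a,\hat\vt)&\in&\arg\min\{\Psi_{n,\eps}(\theta):\ \theta\in\Theta_{n,\eps},\ \vt\le3\vt^*/2\},
\end{eqnarray*}
with an arbitrary value if the first set is empty. The first step only serves to discard multiples of the least period. Let $\hat\beta$ be the $\hat\vt$-periodic function which equals $\beta_{\hat a}[O^{n,\eps}]$ on $[0,\hat\vt)$. The \emph{forecast} $\hat z$ is the solution of (\ref{sir}) with coefficients $\hat\beta,\hat\lambda$ and initial value $z_{\hat a}[O^{n,\eps}](0)$.

We work under the following assumptions.

\medskip
\noindent{\bf(A1)} The SDE (\ref{sde}) has a strong solution for each $\eps\in(0,1)$. The coefficients $\sigma,H,G$ are Borel measurable and continuous in the state variable. For time and state in any compact set, $\sigma$ is bounded, $|H|\le\eta(u)$ and $|G|\le\xi(u)<\infty$, where $\int_{\{|u|\le1\}}\eta^2d\nu<\infty$.

\noindent{\bf(A2)} $\beta_0$ is continuous, positive and non-constant, with least period $\vt_0$, and the noiseless model is aperiodic.

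\noindent{\bf(A3)} The true value $\theta_0=(a_0,\vt_0)$ is interior to $\Theta$, and $X^0,Y^0>c_0$ on $[0,T]$.

\noindent{\bf(A4)} Either $T\ge(N_0+1)\vt_{\max}$, or $\beta_0$ is real analytic.

\begin{thm}\label{rate}
Assume (A1)--(A4) and let $T'>0$ be any forecast horizon. Then, as $\eps\to0$ and $n\to\infty$,
$$
|\hat\theta_{n,\eps}-\theta_0|+\sup_{t\le T'}\bigg|\int_0^t(\hat\beta-\beta_0)ds\bigg|+\sup_{t\le T'}\big|\hat z(t)-(X^\eps_t,Y^\eps_t)\big|=O_P(\eps+n^{-1}).
$$
\end{thm}

To describe the limit law, let $U$ solve $dU_t=\nabla b(t,S^0_t)U_tdt+dM_t$, $U_0=0$, where $dM$ is the expression in braces in (\ref{sde}) with $S^\eps$ replaced by $S^0$. Let $\zeta$ be the coordinate of $U$ which corresponds to the record. Put $D=\partial_\theta R(\theta_0,O)$ and $E=\partial_oR(\theta_0,O)$. By (\ref{filter}) and (\ref{prim}), $E$ extends to a bounded operator on $L^2[0,T]$.

\begin{thm}\label{limit}
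Assume (A1)--(A4). Then the matrix $I(\theta_0)=D^*D$ is positive definite. If $\eps\to0$ and $n\eps\to\infty$, then
$$
\eps^{-1}(\hat\theta_{n,\eps}-\theta_0)\xrightarrow{P}-I^{-1}(\theta_0)D^*E\zeta .
$$
\end{thm}

Thus the two conditions which are usually assumed in this theory, identifiability and non-degeneracy of $I(\theta_0)$, are here conclusions. The rate $\eps$ cannot be improved under (A1): for non-degenerate Brownian noise it is already optimal for a single drift parameter under complete observation (cf.\ \cite{Kut}).

\section{SIR models for population numbers and population proportions}
\subsection{Model for population numbers}

The first model of \cite{ES} has $\Lambda,\mu>0$ and the noise $\eps\sigma X_{t-}Y_{t-}Z_{t-}dL_t$, where $L$ is a three-dimensional L\'evy process. The transmission function is
$$
\beta_0(t)=\alpha_0+\sum_{k=1}^K\Big(\alpha_{1,k}\cos\frac{2\pi kt}{\vt_0}+\alpha_{2,k}\sin\frac{2\pi kt}{\vt_0}\Big),
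$$
and the window is $[0,1]$. Since $\beta_0$ is analytic, (A4) holds for every $\vt_{\max}<1$. If $\beta_0$ is positive and non-constant, then (A2) holds for almost every initial state by Remark \ref{null}. Hence $\vt_0,\Lambda,\mu,\gamma$ and the unobserved susceptible curve are estimated at the rate $\eps+n^{-1}$ from the infected compartment alone. Integration by parts in Theorem \ref{rate} gives
$$
\int_0^1\varphi(s)\big[\hat\beta(\hat\vt s)-\beta_0(\vt_0s)\big]ds=O_P(\eps+n^{-1}),\qquad\varphi\in C^1[0,1].
$$
So every Fourier coefficient is estimated at the same rate, and $K$ need not be known.

Suppose now that only an unknown fraction $\rho$ of the infections is reported. The process $\rho S^\eps$ solves an SDE of the form (\ref{sde}) with coefficients $(\beta_0/\rho,\rho\Lambda,\mu,\gamma)$, and our results apply to it. The period, $\mu$, $\gamma$, the basic reproduction number $\alpha_0\Lambda/(\mu\delta)$ and the forecast of the reported curve are unaffected. If the birth coefficient $\Lambda$ is known, then the estimate of $\rho\Lambda$ also yields $\rho$.

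\subsection{Model for population proportions}

The second model of \cite{ES} has $\Lambda=\mu=0$ and a singular noise, directed along $(-1,2,-1)$. Singular noise is allowed by (A1), and by Remark \ref{null} there is no exceptional initial state. With prevalence data the parameter is $\theta=(\gamma,X_0+Y_0,\vt)$. A three-dimensional search therefore determines the period, the transmission function and the future course of the epidemic.

\section{Proofs of main results}

We begin with Theorem \ref{alg}, on which the other results depend.

\subsection{Proof of Theorem \ref{alg}}

Derivations extend uniquely to algebraic extensions, so in this subsection we may assume that $F$ is algebraically closed. Let $L\supset F$ be a differential field, and let $v$ be a valuation of $L$ which is trivial on $F$ and has value group $\mathbb Z$. We call $v$ \emph{transversal of order $k\ge1$} if, for all nonzero $f\in L$,
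\begin{equation}\label{trans}
v(f')=v(f)-k\ \text{ when }v(f)\ne0,\qquad v(f')>-k\ \text{ when }v(f)=0 .
\end{equation}
The first lemma expresses the fact that a pole of $X$ would produce a logarithm in $W$.

\begin{lem}\label{nopole}
If $v$ is transversal, then every solution in $L$ of an SIR system over $F$ satisfies $v(X)\ge0$ and $v(Y)=0$.
\end{lem}
\pf By (\ref{trans}), $v(W'+\mu W)<-k$ if $v(W)<0$, and $v(W'+\mu W)>-k$ otherwise. Since $\gamma Y=\Lambda-(W'+\mu W)$ and $\gamma\ne0$, we get $v(Y)\ne-k$. If $v(X)<0$, then $\beta Y=\Lambda/X-\mu-X'/X$ has valuation $-k$, a contradiction. Hence $v(X)\ge0$. Then $v(Y'/Y)=v(\beta X-\delta)\ge0$, and (\ref{trans}) forces $v(Y)=0$.\qed

\noindent{\bf Proof of Theorem \ref{alg}(i).}\ \ Suppose that $L=F(X,Y)$ has transcendence degree one. If $X\in F$, then $Y=(\Lambda-\mu X-X')/(\beta X)\in F$, which is impossible. So $X\notin F$, and $v(X)<0$ at some place $v$ of $L$. Let $\pi$ be a uniformizer, so that $L\subset F((\pi))$. On $L$ we have
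$$
f'=\partial_0f+\pi'\,\frac{df}{d\pi},
$$
where $\partial_0$ differentiates the coefficients of the series. Indeed, both sides are derivations which agree on $F(\pi)$, and $L$ is algebraic over $F(\pi)$.

If $v(\pi')\le0$, then $v$ is transversal of order $1-v(\pi')$, contrary to Lemma \ref{nopole}. If $v(\pi')\ge1$, then $v(f')\ge v(f)$ for all $f$. In this case $\beta X-\delta=Y'/Y$ has no pole at $v$, which is again a contradiction.\qed

\begin{lem}\label{curves}
Let $(X,Y)$ be a solution which is not algebraic over $F$. Let $f\in F[X,Y]$ be irreducible. Assume that $f$ is not a multiple of $Y$ and, if $\Lambda=0$, not a multiple of $X$. Then, in every finite extension $L$ of $F(X,Y)$, each valuation $v$ above the $f$-adic valuation is transversal of order $e=v(f)$.
\end{lem}
\pf By part (i), $F[X,Y]$ is a polynomial ring. We claim that $f$ does not divide $f'$. For $f=X$ this holds because $\Lambda\ne0$. For any other $f$, divisibility would make the fraction field of $F[X,Y]/(f)$ a differential field of transcendence degree one generated by a solution, contrary to part (i). Thus $v(f')=0$.

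Choose $s\in\{X,Y\}$ whose residue modulo $f$ is transcendental over $F$. Then $L$ is finite over $F(s,f)$, and it embeds in $\overline{F(s)}((f^{1/e}))$ so that $v$ is the order in $f^{1/e}$. As before, the derivation of $L$ is the restriction of $\partial_0+s'\partial_s+f'\partial_f$, where $\partial_0$ extends the derivation of $F$ and kills $s$ and $f$. The operators $\partial_0$ and $\partial_s$ act on coefficients, and $v(s')\ge0$, so the first two terms do not lower the order. Since $v(f')=0$, the last term gives (\ref{trans}) with $k=e$.\qed

\noindent{\bf Proof of Theorem \ref{alg}(ii).}\ \ Suppose that the four coordinates are algebraically dependent. By part (i) over the differential field $F(z)$, the field $L=F(z,\tilde z)$ is finite over $F(X,Y)$.

\emph{Step 1: there is no ramification.} Let $f,v,e$ be as in Lemma \ref{curves}. Lemma \ref{nopole} gives $v(\tilde X)\ge0$ and $v(\tilde Y)=0$. So $v\ge0$ on the ring $F[z,\tilde z]$, which is closed under differentiation. If a nonzero element $h$ of this ring had $v(h)\notin e\mathbb Z$, then (\ref{trans}) would give $v(h^{(j)})=v(h)-je$ for all $j$, and this is eventually negative. Hence the value group of $L$ lies in $e\mathbb Z$, that is, $e=1$.

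\emph{Step 2: $\tilde Y$ is a monomial.} Let $\Omega$ be the algebraic closure of $F(X)$. By Step 1, the extension $\Omega L$ of $\Omega(Y)$ is unramified except above $Y=0,\infty$, and $\tilde Y$ has no zeros or poles elsewhere. By the Riemann--Hurwitz formula, such an extension is generated by a root of $Y$. Hence $\tilde Y\in\Omega\,Y^q$ for some $q\in\mathbb Q$, and so $Y\partial_Y\tilde Y=q\tilde Y$. Exchanging $X$ and $Y$, we get $X\partial_X\tilde Y=p\tilde Y$ for some $p\in\mathbb Q$. Therefore
$$
\tilde Y=cX^pY^q,\qquad 0\ne c\in F,\quad (p,q)\ne(0,0).
$$
If $\Lambda\ne0$, then Step 1 also applies to $f=X$ and gives $p=0$. Thus $p\Lambda=0$ in all cases.

\emph{Step 3: comparison of coefficients.} Taking logarithmic derivatives, we obtain $\tilde X=A_0+A_1X+A_2Y$, where
\begin{equation}\label{As}
\tilde\beta A_0=\tilde\delta+c'/c-p\mu-q\delta,\qquad\tilde\beta A_1=q\beta,\qquad\tilde\beta A_2=-p\beta .
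\end{equation}
The equation $\tilde X'+\tilde\mu\tilde X-\tilde\Lambda=-\tilde\beta\tilde X\tilde Y$ becomes
\begin{eqnarray}\label{compare}
&&(A_0'+\tilde\mu A_0+A_1\Lambda-\tilde\Lambda)+\big(A_1'+(\tilde\mu-\mu)A_1\big)X+\big(A_2'+(\tilde\mu-\delta)A_2\big)Y\nonumber\\
&&\qquad+\,\beta(A_2-A_1)XY\ =\ -\tilde\beta cX^pY^q(A_0+A_1X+A_2Y).
\end{eqnarray}
Monomials with distinct rational exponents are linearly independent over $F$. If $q\ne0$, then $X^{p+1}Y^q$ occurs on the right, so $q=1$. Then $p=0$, since otherwise $X^pY^2$ would occur. If $q=0$, then $p\neq0$ and $X^pY$ occurs on the right, so $p=1$.

Suppose that $(p,q)=(1,0)$, so that $A_1=0$. The coefficients of $X$, $XY$ and $Y$ in (\ref{compare}) give $A_0=0$, $c=A_2$ and $c'/c=\delta-\tilde\mu$. But (\ref{As}) gives $c'/c=\mu-\tilde\delta$. Hence $\gamma+\tilde\gamma=0$, which is excluded.

Therefore $(p,q)=(0,1)$ and $A_2=0$. The coefficients of $Y$, $XY$, $X$ and $1$ give, in turn, $A_0=0$, $c=A_1=\beta/\tilde\beta$, $c'/c=\mu-\tilde\mu$ and $\tilde\Lambda=c\Lambda$. Finally, (\ref{As}) gives $c'/c=\delta-\tilde\delta$, so $\tilde\gamma=\gamma$. This is (\ref{scale}).\qed

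We record a consequence of part (i).

\begin{lem}\label{const}
Let $z$ be a solution of an SIR system over $F$, and let $k$ be a constant of an extension of $F(z)$. If $z$ satisfies a nontrivial polynomial equation over $F(k)$, then $z$ is algebraic over $F$.
\end{lem}
\pf By part (i) over the differential field $F(k)$, $z$ is algebraic over $F(k)$. So $F(z)$ has transcendence degree at most one over $F$, and part (i) applies again.\qed

\subsection{Proof of Theorem \ref{main}}

The next lemma lets us use differential algebra without any smoothness of $\beta$.

\begin{lem}\label{transfer}
Let $x(t)$ be Lipschitz and $u(t)$ be measurable, both vector-valued on an interval. Suppose that $x'=f(x,u)$ a.e., where $f$ is polynomial. Then there are a differential field, whose constants contain $\mathbb R$, and tuples $\bar x,\bar u$ in it with $\bar x'=f(\bar x,\bar u)$, such that for every real polynomial $h$:
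$$
h(x,u)=0\ \text{a.e.}\ \Rightarrow\ h(\bar x,\bar u)=0,\qquad h(x,u)\ne0\ \text{a.e.}\ \Rightarrow\ h(\bar x,\bar u)\ne0 .
$$
\end{lem}
\pf For a set $A$ of positive measure, let $\mathfrak p_A$ be the ideal of polynomials which vanish at $(x(t),u(t))$ for a.e.\ $t\in A$. The polynomial ring is Noetherian, so some $\mathfrak p=\mathfrak p_A$ is maximal among these proper ideals. It is prime. Indeed, if $h_1h_2\in\mathfrak p$ and $h_1\notin\mathfrak p$, then $A_1=A\cap\{h_1\ne0\}$ has positive measure, and $h_2\in\mathfrak p_{A_1}=\mathfrak p$.

Let $K$ be the fraction field of the quotient by $\mathfrak p$, and let $\bar x,\bar u$ be the images of the variables. Both implications are then clear. If $h\in\mathfrak p$ depends only on $x$, then the Lipschitz function $h(x(t))$ has zero derivative a.e.\ on $A$, so $\nabla h\cdot f\in\mathfrak p$. Thus $\bar x\mapsto f(\bar x,\bar u)$ defines an $\mathbb R$-linear derivation from $\mathbb R(\bar x)$ to $K$. In characteristic zero it extends to a derivation of $K$.\qed

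Write $\omega(z,\beta)=Y$ for prevalence and $\omega(z,\beta)=\beta XY$ for incidence. In both cases
\begin{equation}\label{hom}
\omega(cz,\beta/c)=c\,\omega(z,\beta).
\end{equation}
Let $\mathcal I,\mathcal J$ be index sets. An \emph{array} in a differential field consists of constants $\lambda,\tilde\lambda$ with $\gamma\tilde\gamma(\gamma+\tilde\gamma)\ne0$, elements $\beta_j\ne0$ and $\tilde\beta_i$, and pairs $z_{ij},\tilde z_{ij}$ of nonzero elements, such that for all $i\in\mathcal I$ and $j\in\mathcal J$:

\smallskip
\noindent(C1) $z_{ij}$ satisfies (\ref{sir}) with $(\beta_j,\lambda)$, and $\tilde z_{ij}$ satisfies (\ref{sir}) with $(\tilde\beta_i,\tilde\lambda)$;

\noindent(C2) $\omega(z_{ij},\beta_j)=\omega(\tilde z_{ij},\tilde\beta_i)$;

\noindent(C3) $(\lambda,z_{ij})\ne(\tilde\lambda,\tilde z_{ij})$;

\noindent(C4) $z_{ij}\ne z_{i'j}$ for $i'\ne i$;

\noindent(C5) $(z_{ij},\tilde z_{ij})\ne(z_{ij'},\tilde z_{ij'})$ for $j'\ne j$.

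\begin{lem}\label{array}
There is an integer $m_1$ such that no differential field contains an array with $|\mathcal I|=|\mathcal J|=m_1$.
\end{lem}
\pf Suppose that there are arrays of all finite sizes. Each defining condition is a first-order statement about finitely many elements. By the compactness theorem (cf.\ \cite[Theorem 2.1.4]{Mar}), some differential field contains an array with $\mathcal J$ uncountable and $|\mathcal I|>|\mathcal J|$.

Let $F$ be the differential field generated over $\mathbb Q$ by $\lambda,\tilde\lambda$ and all the $\beta_j$. Its algebraic closure has cardinality at most $|\mathcal J|$. By (C4), there is therefore an $i$ such that none of the $z_{ij}$, $j\in\mathcal J$, is algebraic over $F$. We fix this $i$ and drop it from the notation.

By (C2), we have $\tilde\beta\tilde X_j=\beta_jX_j-\delta+\tilde\delta$ for prevalence, and $\tilde\beta\tilde X_j\tilde Y_j=\beta_jX_jY_j$ for incidence. As $X_j$ is transcendental over $F$, it follows in both cases that $0\ne\tilde\beta\in F(z_j,\tilde z_j)$. Consequently $F(z_j,\tilde z_j)$ is closed under differentiation. So the differential field $F_1$ generated by $F$ and $\tilde\beta$ has transcendence degree at most four over $F$.

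We claim that every $z_j$ is algebraic over $F_1$. Otherwise $\omega(z_j,\beta_j)$ is transcendental over $F_1$ by Theorem \ref{alg}(i). Then (C2) shows that $\tilde z_j$ is not algebraic over $F_1$ either, and that $z_j,\tilde z_j$ are dependent over $F_1$. Hence (\ref{scale}) holds. By (\ref{hom}) and (C2) we get $c=1$, so $(\lambda,z_j)=(\tilde\lambda,\tilde z_j)$. This contradicts (C3) and proves the claim.

Suppose that three of the solutions, say $z_1,z_2,z_3$, are pairwise non-proportional. By Theorem \ref{alg}(ii) they are pairwise independent over $F$. Applying the same theorem to $z_2,z_3$ over $F(z_1)$, we find that $F(z_1,z_2,z_3)$ has transcendence degree six over $F$. This contradicts the claim.

Hence there is an uncountable set $\mathcal J_0$ of indices for which $z_j$ is proportional to one fixed $z_{j_0}$. By (\ref{scale}), applied with equal coefficients $\lambda$, we have $z_j=c_jz_{j_0}$ and $\beta_j=\beta_{j_0}/c_j$ with $c_j'=0$. Put $\omega_0=\omega(z_{j_0},\beta_{j_0})\ne0$. Then
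$$
\omega(\tilde z_j,\tilde\beta)=c_j\omega_0,\qquad j\in\mathcal J_0 .
$$
By Lemma \ref{const}, each such $\tilde z_j$ is algebraic over the countable differential field generated by $\tilde\lambda,\tilde\beta$ and $\omega_0$. So $\tilde z_j$ takes only countably many values on $\mathcal J_0$. But $\tilde z_j$ determines $c_j$, and hence $z_j$. This contradicts (C5).\qed

We set $N_0=2m$, where $m\ge2$ is at least as large as the integers $m_1$ of Lemma \ref{array} and $m_2$ of Lemma \ref{linear} below, for both types of record.

\medskip
\noindent{\bf Proof of Theorem \ref{main}.}\ \ (i) Suppose that $\tilde\m\ne\m$. We have $T\ge m(\vt+\tilde\vt)$. For $0\le i,j<m$ and $t\in[0,\vt]$, put
$$
z_{ij}(t)=z(t+i\vt+j\tilde\vt),\quad \tilde z_{ij}(t)=\tilde z(t+i\vt+j\tilde\vt),\quad\beta_j(t)=\beta(t+j\tilde\vt),\quad\tilde\beta_i(t)=\tilde\beta(t+i\vt).
$$
Conditions (C1) and (C2) hold a.e. We show that (C3)--(C5) hold at every $t$. We shall use the following observation: if $\beta(\cdot+\tau)=\beta$ on an interval of length $\vt$, then $\beta$ is $\tau$-periodic on $\mathbb R$.

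If (C3) fails at one time, then uniqueness for (\ref{filter}) gives $z=\tilde z$ on $[0,T]$, and hence $\beta=\tilde\beta$ there. By the observation, $\beta$ is $\tilde\vt$-periodic, so $\m=\tilde\m$. If (C4) fails at one time, then uniqueness for (\ref{sir}) makes $z$ periodic. Both conclusions are excluded.

If (C5) fails at one time, then $(z,\tilde z)(s+\tau)=(z,\tilde z)(s)$, where $\tau=l\tilde\vt$, $0<l<m$ and $0\le s\le T-\tau$. By uniqueness for (\ref{sir}), $\tilde z$ is $\tau$-periodic. So $\omega(z,\beta)=\omega(\tilde z,\tilde\beta)$ is $\tau$-periodic on $[0,T]$. Now $W'=\Lambda-\mu W-\gamma\omega$ for prevalence, while $X'=\Lambda-\mu X-\omega$ and $Y'=\omega-\delta Y$ for incidence. These are linear equations with $\tau$-periodic forcing, so $z(\cdot+\tau)=z$ on $[0,T-\tau]$. The same then holds for $\beta$. Since $T-\tau\ge\vt$, the observation shows that $\beta$ is $\tau$-periodic on $\mathbb R$. Hence $z$ is $\tau$-periodic on $[0,\infty)$, which is excluded.

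Each of (C3)--(C5) says that a sum of squares of polynomials is nonzero. Lemma \ref{transfer} therefore produces an array of size $m$, contrary to Lemma \ref{array}.

(ii) For $c>0$, the pair $(X+c,Y)$ solves (\ref{sir}) with
\begin{equation}\label{shift}
\tilde\beta=\frac{\beta X}{X+c},\qquad\tilde\lambda=(\Lambda+\mu c,\mu,\gamma),
\end{equation}
and it has the same prevalence and incidence as $(X,Y)$. If $z$ has period $\tau$, then so do $\beta=(Y'+\delta Y)/(XY)$ and $\tilde\beta$.\qed

\subsection{Proof of Theorem \ref{short}}

We first prove an infinitesimal version of Theorem \ref{main}, which is also the key to the rate of convergence.

\begin{lem}\label{linear}
There is an integer $m_2$ such that no differential field contains the following data: an SIR system $(\beta,\lambda)$, elements $b_0,b_1$, constants $h=(h_\Lambda,h_\mu,h_\delta)$ and, for $m_2$ indices $i$, constants $k_i$, distinct solutions $(X_i,Y_i)$ and elements $x_i,y_i$ with $(h,x_i,y_i)\ne0$, such that
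\begin{equation}\label{var}
\begin{array}{c}
x_i'=h_\Lambda-h_\mu X_i-\mu x_i-\iota_i,\qquad y_i'=\iota_i-h_\delta Y_i-\delta y_i,\\[3pt]
\text{where}\quad\iota_i=(b_0+k_ib_1)X_iY_i+\beta(x_iY_i+X_iy_i),
\end{array}
\end{equation}
and such that either all $y_i=0$ (prevalence) or all $\iota_i=0$ (incidence).
\end{lem}
\pf Otherwise, by compactness, such data exist with uncountably many indices. The differential field $F$ generated by $\beta,\lambda,b_0,b_1,h$ is countable, so some $(X_i,Y_i)$ is not algebraic over $F$. We drop the index $i$. By Lemma \ref{const}, $X$ and $Y$ are algebraically independent over $F(k)$. Put $\chi=(b_0+kb_1)/\beta\in F(k)$. We shall show that $(h,x,y)=0$, which is a contradiction.

Suppose that $y=0$. Then $\iota=h_\delta Y$ and $x=h_\delta/\beta-\chi X$. The first equation of (\ref{var}) becomes
$$
\beta\chi XY+h_\delta Y+(h_\mu-\chi')X+\big[(h_\delta/\beta)'+\mu h_\delta/\beta-\chi\Lambda-h_\Lambda\big]=0 .
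$$
All four coefficients vanish. Hence $\chi=0$, $h=0$ and $x=0$.

Suppose that $\iota=0$. Put $u_1=x/X$ and $u_2=y/Y$. Then $\chi+u_1+u_2=0$ and
\begin{equation}\label{u12}
u_1'=h_\Lambda/X-h_\mu+(\beta Y-\Lambda/X)u_1,\qquad u_2'=-h_\delta-\beta Xu_2 .
\end{equation}
Differentiating the first identity and eliminating $u_1$, we get
$$
\big[\beta X(X+Y)-\Lambda\big]u_2=Q:=(h_\Lambda+\chi\Lambda)+(\chi'-h_\mu-h_\delta)X-\beta\chi XY .
$$
Let $f=\beta X(X+Y)-\Lambda$ if $\Lambda\ne0$, and $f=X+Y$ if $\Lambda=0$. This polynomial is absolutely irreducible. By Lemma \ref{curves}, a pole of the rational function $u_2$ along $f$ would give a pole of higher order of $u_2'$, contrary to (\ref{u12}). So $f$ divides $Q$. This forces $Q=0$: compare degrees in $X$ if $\Lambda\ne0$, and substitute $Y=-X$ if $\Lambda=0$. Hence $u_2=\chi=u_1=0$, and (\ref{u12}) gives $h=0$.\qed

\begin{lem}\label{inj}
Let $\m$ be aperiodic, with parameter $a$ and record $O$. Let $\beta$ be continuous, positive and non-constant, with period $\vt$. Denote by $\dot\Gamma$ the derivative of $\Gamma_a[O]$ with respect to $a$ in a direction $h_a$. Suppose that, for some $h_\vt\in\mathbb R$,
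\begin{equation}\label{kernel}
\dot\Gamma(t+\vt)-\dot\Gamma(t)+h_\vt\beta(t)\quad\text{is constant on }[0,T_1].
\end{equation}
If $T_1\ge N_0\vt$, or if $\beta$ is analytic and $T_1>0$, then $h_a=0$ and $h_\vt=0$.
\end{lem}
\pf If $\beta$ is analytic, then so is $\dot\Gamma$, and (\ref{kernel}) extends to $[0,\infty)$. We may thus assume that $T_1\ge N_0\vt$. Let $\dot\beta=\dot\Gamma'$ and $(x,y)$ be the derivatives of $\beta_a[O]$ and $z_a[O]$ in the direction $h_a$. By (\ref{kernel}), the function $b_1=\dot\beta(\cdot+\vt)-\dot\beta=-(h_\vt\beta)'$ is $\vt$-periodic on $[0,T_1]$. Hence
$$
\dot\beta(t+i\vt)=\dot\beta(t)+ib_1(t),\qquad t\in[0,\vt],\quad0\le i<m .
$$
Differentiating (\ref{sir}) in the direction $h_a$, we see that the translates of $X,Y,x,y$ by $i\vt$ satisfy (\ref{var}). Here $b_0=\dot\beta$, $k_i=i$, and $h$ is the variation of $(\Lambda,\mu,\delta)$. The record does not vary with $a$, so $y=0$ or $\iota=0$. The translates of $z$ are distinct at every time, since $\m$ is aperiodic.

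Suppose that $h_a\ne0$. Then $(h,x,y)$ never vanishes, because for $h=0$ the variation of $w$ in (\ref{filter}) solves a homogeneous linear equation with nonzero initial value. Lemmas \ref{transfer} and \ref{linear} now give a contradiction. So $h_a=0$. Then $h_\vt\beta$ is constant over a full period, and $h_\vt=0$.\qed

\noindent{\bf Proof of Theorem \ref{short}.}\ \ (a) The record $O$ is analytic, so $\tilde\beta=\beta_{\tilde a}[O]$ is analytic on $[0,T]$. Since $T>\tilde\vt$, it is analytic on $\mathbb R$. Both records are therefore analytic on $[0,\infty)$, and they agree there. Theorem \ref{main} applies.

(b) Call $(\beta,z_0)$ \emph{good} if $\beta$ is analytic with least period $\vt$ and the model is aperiodic. Good pairs are dense by Remark \ref{null}. For rational $T>0$ and $l\in\mathbb N$, let $\mathcal B_{T,l}$ be the set of pairs whose record on $[0,T]$ is shared by a different model satisfying
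$$
|\tilde a|\le l,\qquad\tilde\gamma\ge1/l,\qquad\tilde X,\tilde Y\ge1/l\ \text{ on }[0,T],\qquad1/l\le\tilde\vt\le T-1/l .
$$
These countably many sets contain all pairs for which the assertion fails. It suffices to show that no good pair lies in the closure of $\mathcal B_{T,l}$.

Suppose that models $\m_k\in\mathcal B_{T,l}$ converge to a good $\m$. Their parameters $a_k$ converge to $a$, and their records $O_k$ converge to $O$ in $C^1[0,T]$. Along a subsequence, the competing parameters $(\tilde a_k,\tilde\vt_k)$ converge to some $(\tilde a,\tilde\vt)$. Then $\beta_{\tilde a}[O]$ is $\tilde\vt$-periodic on $[0,T]$, and its periodic extension defines a model with record $O$ on $[0,T]$. By (a), $\tilde a=a$ and $\tilde\vt$ is a multiple of $\vt$.

Define $R$ on the interval $[0,1/l]$. Then $R(\cdot,O_k)$ vanishes at $(a_k,\tilde\vt)$ and at $(\tilde a_k,\tilde\vt_k)$. These two points are distinct because the two models are, and both tend to $(a,\tilde\vt)$. The derivative $\partial_\theta R$ is jointly continuous in $\theta$ and $o\in C^1[0,T]$. So any limit point of the normalized differences of the two points is a unit vector in the kernel of $\partial_\theta R((a,\tilde\vt),O)$. This contradicts Lemma \ref{inj}, applied with the period $\tilde\vt$.

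(c) Suppose that $\tilde\m\ne\m$. Apply Lemma \ref{transfer} on $[0,T-4\vt]$ to the translates of $z$ and $\tilde z$ by $i\vt$, $0\le i\le4$. As in the proof of Theorem \ref{main}, we obtain in a differential field $K$ five distinct solutions $z_i$ for $(\beta,\lambda)$ and solutions $\tilde z_i$ for $(\tilde\beta,\tilde\lambda)$, with $\tilde Y_i=Y_i$ and $(\lambda,z_i)\ne(\tilde\lambda,\tilde z_i)$.

Put $r_i=Y_i'/Y_i$. By (\ref{sir}), each of $Y_i$ and $r_i$ determines $z_i$. So the $Y_i$ are distinct, and the $r_i$ are distinct. Since $r_i=\tilde\beta\tilde X_i-\tilde\delta$, we have $\tilde\beta\ne0$. Eliminating $X$ from (\ref{sir}) gives
\begin{equation}\label{second}
r'=pr+q-\beta(r+\delta)Y,\qquad p=\beta'/\beta-\mu,\quad q=p\delta+\beta\Lambda .
\end{equation}
Subtracting the same equation for the second system, we get
$$
(A-CY_i)r_i+(B-DY_i)=0,
$$
where $A=p-\tilde p$, $B=q-\tilde q$, $C=\beta-\tilde\beta$ and $D=\beta\delta-\tilde\beta\tilde\delta$. These four elements are not all zero, since that would give $(\lambda,z_i)=(\tilde\lambda,\tilde z_i)$. If $AD=BC$, the left side is a product of a polynomial in $Y_i$ and a polynomial in $r_i$, each of degree at most one, and it vanishes for at most two indices. Hence $AD\ne BC$, and $r_i=\varphi(Y_i)$ for the non-constant function $\varphi(y)=(Dy-B)/(A-Cy)$.

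By (\ref{second}), the five $Y_i$ are zeros of the rational function
$$
\psi=\partial_0\varphi+y\varphi\,\frac{d\varphi}{dy}-p\varphi-q+\beta(\varphi+\delta)y,
$$
where $\partial_0$ extends the derivation of $K$ and kills $y$. If $C=0$, then $\psi$ is a polynomial of degree at most two. Otherwise its only possible poles are at $A/C$, of order at most three, and at infinity, of order at most one. Having five zeros, $\psi$ vanishes identically. Extend the derivation to $K(y)$ by $y'=y\varphi(y)$. Then $((\varphi+\delta)/\beta,\,y)$ is a solution of transcendence degree one over $K$, contrary to Theorem \ref{alg}(i).

For the converse statement, define $\tilde\beta$ by (\ref{shift}) on $[0,\tilde\vt)$ and extend it periodically.\qed

\subsection{Proofs of Theorems \ref{rate} and \ref{limit}}

Write $d=\eps+n^{-1}$ and $\hat\theta=\hat\theta_{n,\eps}$. We start with the standard small-noise expansion.

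\begin{lem}\label{noise}
Suppose (A1) holds. Then $\eps^{-1}(S^\eps-S^0)\to U$ uniformly on compacts in probability.
\end{lem}
\pf Fix $T'$. Let $\tau$ be the first time at which $|S^\eps-S^0|\ge1$, and let $M^\eps$ be the integral of the expression in braces in (\ref{sde}), stopped at $\tau$. The Brownian and small-jump parts of $M^\eps$ are controlled by Doob's inequality. The large-jump part is bounded by $\int_0^{T'}\int_{\{|u|>1\}}\xi(u)N(dt,du)$, which is a.s.\ finite. Thus $\sup_{t\le T'}|M^\eps_t|=O_P(1)$.

Since $b$ is locally Lipschitz, Gronwall's inequality gives $\sup_{t\le\tau\wedge T'}|S^\eps_t-S^0_t|=O_P(\eps)$. In particular, $P(\tau\le T')\to0$. Continuity of the coefficients, dominated convergence and Doob's inequality then give $M^\eps\to M$ uniformly in probability. Finally, $b$ is quadratic in the state, so
$$
b(t,S^\eps_t)-b(t,S^0_t)=\nabla b(t,S^0_t)(S^\eps_t-S^0_t)+O_P(\eps^2)
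$$
uniformly on $[0,T']$. A second application of Gronwall's inequality completes the proof.\qed

Let $\Theta_0$ be the compact set of $\theta\in\Theta$ for which both coordinates of $z_a[O]$ are at least $c_0/2$ on $[0,T]$.

\begin{lem}\label{stab}
Suppose (A2)--(A4) hold. Then $D$ is injective, and every zero of $R(\cdot,O)$ in $\Theta_0$ has the form $(a_0,l\vt_0)$ with $l\in\mathbb N$. Moreover, there is $c>0$ such that
$$
\|R(\theta,O)\|\ge c|\theta-\theta_0|\qquad\text{for all }\theta\in\Theta_0\text{ with }\vt\le3\vt_0/2 .
$$
\end{lem}
\pf Injectivity is Lemma \ref{inj} with $T_1=T-\vt_{\max}$. If $R(\theta,O)=0$, then $\beta_a[O]$ is $\vt$-periodic on $[0,T-\vt_{\max}+\vt]$. Its periodic extension defines a model with record $O$ on this interval. By (A4) and Theorem \ref{main} or Theorem \ref{short}(a), this is the true model. So $a=a_0$ and $\vt$ is a period of $\beta_0$. The inequality holds near $\theta_0$ because $R(\theta_0,O)=0$ and $D$ is injective, and it holds elsewhere by compactness.\qed

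\noindent{\bf Proof of Theorem \ref{rate}.}\ \ By Lemma \ref{noise} and the Lipschitz continuity of $O$, we have $\|O^{n,\eps}-O\|_\infty=O_P(d)$. The map $(a,o)\mapsto z_a[o]$ is smooth in $a$, and affine and continuous in $o$ for the uniform norm. Hence $\theta_0\in\Theta_{n,\eps}\subset\Theta_0$ with probability tending to one. By (\ref{prim}), the map $(a,o)\mapsto\Gamma_a[o]\in C[0,T]$ has bounded first and second derivatives as long as $(a,o)$ stays bounded and $z_a[o]$ stays away from the axes. Therefore
\begin{equation}\label{unif}
\sup_{\theta\in\Theta_{n,\eps}}\|R(\theta,O^{n,\eps})-R(\theta,O)\|=O_P(d).
\end{equation}

In particular, $\Psi_{n,\eps}(\theta_0)=O_P(d^2)$, so $\vt^*\le\vt_0$ with probability tending to one. Every $\theta\in\Theta_{n,\eps}$ with $\Psi_{n,\eps}(\theta)\le d$ satisfies $\|R(\theta,O)\|\le\sqrt d+O_P(d)$. By compactness, such points approach the zero set described in Lemma \ref{stab}. Thus $\vt^*\to\vt_0$ in probability. With probability tending to one, $\theta_0$ is then admissible in the second step, and $\hat\vt\le3\vt_0/2$. By Lemma \ref{stab} and (\ref{unif}),
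$$
c|\hat\theta-\theta_0|\le\|R(\hat\theta,O^{n,\eps})\|+O_P(d)\le\|R(\theta_0,O^{n,\eps})\|+O_P(d)=O_P(d).
$$

It follows that $\|\Gamma_{\hat a}[O^{n,\eps}]-\Gamma_{a_0}[O]\|_\infty=O_P(d)$. Write $t=l\hat\vt+s$ with $0\le s<\hat\vt$. The integer $l$ is bounded for $t\le T'$. So, uniformly in $t\le T'$,
$$
\int_0^t\hat\beta=l\int_0^{\hat\vt}\hat\beta+\int_0^s\hat\beta=\int_0^{l\vt_0+s}\beta_0+O_P(d)=\int_0^t\beta_0+O_P(d).
$$

For the forecast we use a change of variables of Doss--Sussmann type (cf.\ \cite{Doss}, \cite{Sus}). For any solution of (\ref{sir}), put $\Gamma(t)=\ell(0)/W(0)+\int_0^t\beta$ and $A=\Gamma-\ell/W$. Then $A(0)=0$ and, by (\ref{prim}),
$$
W'=\Lambda-\mu W-\gamma Y,\qquad A'=g_\lambda(X,Y),\qquad X=\frac{W}{1+e^{W(\Gamma-A)}},\qquad Y=W-X .
$$
This is a differential equation for $(W,A)$ whose right side is smooth in $(W,A,\Gamma,\lambda)$ for $W>0$ and does not contain $\beta$. For the fitted and the true model, the data $\Gamma$, $\lambda$ and $W(0)$ differ by $O_P(d)$, uniformly on $[0,T']$. Gronwall's inequality gives $\sup_{t\le T'}|\hat z-(X^0,Y^0)|=O_P(d)$, and Lemma \ref{noise} completes the proof.\qed

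\noindent{\bf Proof of Theorem \ref{limit}.}\ \ The matrix $I(\theta_0)$ is positive definite by Lemma \ref{stab}. Put $\zeta_{n,\eps}=\eps^{-1}(O^{n,\eps}-O)$. Since $n\eps\to\infty$ and $\zeta$ is c\`adl\`ag, Lemma \ref{noise} shows that $\|\zeta_{n,\eps}\|_\infty=O_P(1)$ and that $\zeta_{n,\eps}\to\zeta$ in $L^2[0,T]$ in probability.

Let $L=\partial_o\Gamma_{a_0}[O]$. This is the sum of a multiplication operator and a Volterra operator with bounded kernel, so it is bounded on $L^2[0,T]$. Uniformly for $h=(h_a,h_\vt)$ in bounded sets, Taylor's formula gives
$$
\eps^{-1}R(\theta_0+\eps h,O^{n,\eps})=\eps^{-1}R(\theta_0+\eps h,O)+\Pi\big((L\zeta_{n,\eps})(\cdot+\vt_0+\eps h_\vt)-L\zeta_{n,\eps}\big)+O_P(\eps).
$$
Translations are continuous in $L^2$, so the right side equals $Dh+E\zeta+o_P(1)$, again uniformly on bounded sets.

Put $\hat h=\eps^{-1}(\hat\theta-\theta_0)$ and $h^*=-I^{-1}(\theta_0)D^*E\zeta$. By Theorem \ref{rate}, $\hat h=O_P(1)$. By (A3), $\theta_0+\eps h^*$ is admissible in the second step with probability tending to one. Hence
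$$
\|D\hat h+E\zeta\|^2\le\|Dh^*+E\zeta\|^2+o_P(1).
$$
The vector $Dh^*+E\zeta$ is orthogonal to the range of $D$, so $\|D(\hat h-h^*)\|^2=o_P(1)$. As $D$ is injective, $\hat h\to h^*$ in probability.\qed

\section{Conclusion}

An SIR model with unrestricted time-dependent transmission fits almost any infection curve in infinitely many ways. We have shown that periodicity alone removes this ambiguity, even when the period is unknown, and that periodic trajectories are the only exception. Under small L\'evy noise of unknown form, one record then suffices for estimation and prediction at the parametric rate.

The information comes from the departure of the trajectory from periodicity. Our statistical bounds hold for each fixed model, and they cannot be uniform near periodic trajectories. A quantitative description of this loss would show how long a transient must be to be useful in practice.

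Three further questions remain. We do not know the best value of $N_0$, nor whether the factor $4$ in Theorem \ref{short}(c) is optimal. Our estimator attains the rate $\eps$, but we make no claim about its asymptotic efficiency. Finally, Theorem \ref{alg} is specific to system (\ref{sir}), and models with a latent class or waning immunity will need their own classification of algebraic relations.

\end{document}
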